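# Limits to covariance estimation under persistent random rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with random scaling write a $p$-variate series as $y_t=H_tx_t$, where $H_t$ drifts like a rescaled random walk and may depend on the shocks $x_t$ in any way. We ask how well the data determine $\Sigma_t=H_tH_t'$ when the shocks are i.i.d. standard Gaussian. Suppose first that $\Sigma_t$ is constant and only a rotation of the shocks drifts, with mean squared increments in spectral norm at most $L^2|t-s|/T$. We construct such rotations which turn the shocks into another i.i.d. sequence, asymptotically indistinguishable from a Gaussian sequence with a different covariance matrix. For fixed $L$ and every sequence $p\ge2$, we show that the minimax relative risk for the standard deviation of a single series is asymptotically
$$\min\Big\{1,\ \frac L\pi\sqrt{\frac{p-1}{T}}\,\log T\Big\}.$$
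Hence root-$T$ estimation fails already for two series, and uniformly consistent estimation is possible if and only if $p\log^2T=o(T)$, even when the covariance matrix is known to be diagonal. For bounded persistent $H_t$ with time-varying $\Sigma_t$, we obtain the minimax rate in spectral norm and show that sparsity of $\Sigma_t$ does not improve it. We also give an inequality for randomly scaled sums with the best possible leading constant.

**Keywords:** covariance matrix estimation, random scaling, observational equivalence, minimax risk, sparsity.

**JEL classification:** C13; C14; C32.

## 1 Introduction

This paper studies what can be learned about a covariance matrix when the scaling of the data is random, persistent and dependent on the shocks. Persistent random coefficients are a common description of structural change, see Giraitis, Kapetanios and Yates (2014) and Giraitis, Kapetanios and Marcellino (2021). One attraction of this description is that kernel methods can track the coefficients without a model for the way they are generated.

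For large covariance matrices, sparsity usually reduces the cost of dimension to a logarithm. Bickel and Levina (2008) established this for thresholding with i.i.d. data, and Cai and Zhou (2012) found the optimal rates. Chen, Xu and Wu (2013) allowed for dependence and deterministic change. Ding and Zheng (2022) showed that conditional heteroscedasticity can alter the spectrum of a large sample covariance matrix.

The closest work is Dendramis, Giraitis and Kapetanios (2020), henceforth DGK. They consider $y_t=H_tx_t$ with a persistent matrix $H_t$, and leave the dependence between $(H_t)$ and $(x_t)$ unrestricted. By their Theorem 4, a thresholded kernel estimate attains the rate $T^{-1/4}$, up to a sparsity factor and a power of $\log p$. The theorem also requires that the number $n_H$ of non-zero entries in a row of $H_t$ is bounded.

This last condition raises a question. Multiplying $H_t$ on the right by an orthogonal matrix can make it dense, but changes neither $H_tH_t'$ nor its sparsity. In structural vector autoregressions, such rotations are the standard example of a change that Gaussian data cannot detect, see Rubio-Ramírez, Waggoner and Zha (2010). Is a slowly drifting rotation still harmless when it may depend on the shocks? If not, how much covariance can it create?

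We answer these questions for Gaussian shocks. A persistent rotation can change the standard deviation of a series by the fraction $(L/\pi)\sqrt{(p-1)/T}\log T$, to first order and as long as this fraction is below one. It can do so while the observations remain exactly i.i.d. and asymptotically Gaussian. No persistent rotation can do more. It follows that the restriction on $n_H$ in DGK cannot be removed, whichever estimator is used. We are not aware of earlier lower bounds that arise from the dependence between a persistent rotation and the shocks.

Several ingredients are classical. Predictable rotations preserve Gaussian white noise, and Üstünel and Zakai (1995) studied anticipating rotations with the same property. The bias that we exploit is a discrete form of the trace term separating pathwise and Skorokhod integrals, see Nualart (2006). A logarithm appears because two paths of regularity $1/2$ lie on the boundary of Young's (1936) integration theory, where the Lévy area can diverge, see Imkeller and Prömel (2015). Our contribution is a construction that hides this bias from every statistical procedure, together with an upper bound that matches its constant.

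Section 2 states the main results. Section 3 presents the inequality for randomly scaled sums, and Section 4 concludes. All remaining proofs are in the Supplement.

## 2 Estimation under random scaling

We observe $y_1,\dots,y_T$, where
$$y_t=H_tx_t,\qquad \Sigma_t=H_tH_t'=(\sigma_{ij,t}),\tag{1}$$
and $H_t$ is a random $p\times p$ matrix. A *model* is a joint distribution of $(H_t,x_t)_{t\le T}$. Throughout, $T\to\infty$, the dimension $p=p_T\ge2$ may depend on $T$, and $L>0$ is fixed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a random scalar, vector or matrix $Z$, we set $\|Z\|_r=(E\|Z\|^r)^{1/r}$.

**Assumption G.** The vectors $x_1,\dots,x_T$ are i.i.d. $N(0,I_p)$.

We call a sequence of random matrices $(G_t)$ *persistent* if
$$E\|G_t-G_s\|^2\le L^2\,\frac{|t-s|}{T},\qquad 1\le t,s\le T.\tag{2}$$
We consider two classes of models satisfying Assumption G.

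* In the class $\mathcal C$, $H_t=\Sigma^{1/2}R_t$, where $\Sigma$ is non-random and positive definite, and $(R_t)$ is a persistent sequence of orthogonal matrices. Here $\Sigma_t=\Sigma$ for all $t$.
* In the class $\mathcal V$, $(H_t)$ is persistent and $\|H_t\|\le2$.

Neither class restricts the dependence between the scaling and the shocks. Our results are expressed through
$$\rho=\rho_{T,p}=\frac L\pi\sqrt{\frac{p-1}{T}}\,\log T.\tag{3}$$

**Observational equivalence.** If $(R_t)$ is independent of $(x_t)$, then $R_tx_t$ are i.i.d. $N(0,I_p)$. Under dependence, the rotated shocks can look like a Gaussian sample with another covariance matrix.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $\vartheta=\vartheta_T\in[\varepsilon,1/\varepsilon]$ satisfy $|\vartheta-1|\le(1-\varepsilon)\rho$, and set*
$$\Gamma_\vartheta=\operatorname{diag}(\vartheta^2,\beta^2,\dots,\beta^2),\qquad \beta^2=\frac{p-\vartheta^2}{p-1}.$$
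*For all large $T$ there exist shocks $(x_t)$ satisfying Assumption G and orthogonal matrices $(R_t)$ with the following properties.*

*(i) The sequence $(R_t)$ is persistent, and $\|R_t-R_s\|_r\le Cr^2\sqrt{|t-s|/T}$ for all $r\ge2$.*

*(ii) The vectors $R_tx_t$ are i.i.d. Their joint law is within total variation distance $CT^{-1/2}\log^6T$ of that of $T$ independent $N(0,\Gamma_\vartheta)$ vectors.*

*The constant $C$ and the required size of $T$ depend only on $L$ and $\varepsilon$.*

The idea is as follows. To change the distribution of $x_t$, it is enough to rotate it by a small angle that depends on $x_t$. These angles are independent over time, so they are not persistent. We therefore add a weighted sum of the angles at other dates, with logarithmically decaying weights. This makes the total persistent. The past and future parts of the sum are applied separately, and each preserves the Gaussian law exactly.

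**Example 1.** Take $H_t=\Gamma_\vartheta^{-1/2}R_t$. The data are then asymptotically indistinguishable from standard Gaussian white noise, although the first series has $\sigma_{11,t}^{1/2}=1/\vartheta$. If $\rho\ge2$, this value can be any fixed number greater than $1/2$.

**Estimation under constant covariance.** For a model in $\mathcal C$, let $\sigma=\Sigma_{11}^{1/2}$, and let $\hat\sigma=(T^{-1}\sum_{t=1}^Ty_{1t}^2)^{1/2}$.

**Theorem 2.** *(a) If $2\le p=o(T)$, then*
$$\sup_{\mathcal C}E\Big|\frac{\hat\sigma}{\sigma}-1\Big|\le(1+o(1))\,\rho.$$
*(b) For every sequence $p\ge2$,*
$$\inf_{\tilde\sigma}\ \sup_{\mathcal C}E\Big|\frac{\tilde\sigma}{\sigma}-1\Big|=(1+o(1))\min(1,\rho),\tag{4}$$
*where the infimum is over all estimators based on $y_1,\dots,y_T$. The same holds if $\mathcal C$ is restricted to diagonal $\Sigma$.*

Thus the precision with which one variance can be estimated depends on the size of the whole system. When $p=1$, we have $y_t^2=\sigma^2x_t^2$ and the rate is $T^{-1/2}$. When $p=2$, it is already $T^{-1/2}\log T$. The sample standard deviation is asymptotically minimax while $\rho\le1$. Once $\rho\ge1$, no estimator improves asymptotically on the worst-case risk of $\tilde\sigma=0$.

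**Remark 1.** Dependence on future shocks is essential for (4). Suppose that $(R_t,x_t)$ is adapted to a filtration $(\mathcal F_t)$, with $x_t$ independent of $\mathcal F_{t-1}$. Set $h_t=R_t'\Sigma^{1/2}e_1/\sigma$, where $e_1$ is the first coordinate vector. Then $h_{t-1}'x_t$, $t\ge2$, are i.i.d. $N(0,1)$, and
$$\Big|\frac{\hat\sigma}\sigma-\Big(\frac1T\sum_{t\ge2}(h_{t-1}'x_t)^2\Big)^{1/2}\Big|\le\frac{\max_t|x_t|}{\sqrt T}\Big(1+\sum_{t\ge2}|h_t-h_{t-1}|^2\Big)^{1/2}.$$
By (2) and the Cauchy–Schwarz inequality, $E|\hat\sigma/\sigma-1|\le C\sqrt{(p+\log T)/T}=o(\rho)$.

**Estimation under time-varying covariance.** Fix a date $t=t_T$ and a window $\mathcal I\ni t$ of $N$ consecutive dates. Set $\hat\Sigma_t=N^{-1}\sum_{s\in\mathcal I}y_sy_s'$.

**Theorem 3.** *(a) Let $\rho\le1$ and $2\le p\le N\le T$. Uniformly over $\mathcal V$,*
$$\|\hat\Sigma_t-\Sigma_t\|=O_P\big(\sqrt{p/N}+\sqrt{N/T}+\rho\big).\tag{5}$$
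*The window $N=\lceil\sqrt{pT}\rceil$ gives the rate $(p/T)^{1/4}+\rho$. If $\Sigma_s$ does not depend on $s$, the term $\sqrt{N/T}$ can be omitted, and $N=T$ gives the rate $\rho$.*

*(b) There exists $c=c(L)>0$ such that, for all large $T$, all $p\ge2$ and every estimator $\tilde\sigma_{11,t}$,*
$$\sup_{\mathcal V}P\Big(|\tilde\sigma_{11,t}-\sigma_{11,t}|\ge c\min\{1,\ (p/T)^{1/4}+\rho\}\Big)\ge\frac14.\tag{6}$$
*This remains true if the supremum is restricted to models in which every $\Sigma_s$ is non-random and diagonal, and $(H_s)$ satisfies the moment bound of Theorem 1(i).*

One entry of a diagonal matrix is therefore as hard to estimate, in rate, as a whole unrestricted matrix in spectral norm. Over $\mathcal V$, thresholding cannot improve the rate of the rolling sample covariance.

The models used in (6) satisfy Assumption M of DGK. They also satisfy their Assumption H with tail parameter $\alpha=1/2$, since moments of order $r^2$ give a finite exponential moment of the square root. Any such model can be placed in a larger panel by replacing $H_t$ with $\operatorname{diag}(H_t,I)$. Hence (6) holds in the setting of DGK with $n_H$ in place of $p$. In panels of polynomial size, their rate is unattainable once $n_H$ grows like a power of $T$. No uniformly consistent estimator exists when $n_H\log^2T/T$ is bounded away from zero.

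## 3 Inequalities with random scaling

For $n\ge2$ and $j\in\mathbb Z$, define
$$\lambda_n(\omega)=|1-e^{i\omega}|+\frac1n,\qquad \psi_{n,j}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{ij\omega}}{\lambda_n(\omega)}\,d\omega,\qquad \gamma_n=\psi_{n,0}.$$
Direct integration and Parseval's identity give, for $k\ge1$,
$$\gamma_n=\frac{\log n}{\pi}+O(1),\qquad \sum_j\psi_{n,j}^2\le Cn,\qquad \sum_j(\psi_{n,j+k}-\psi_{n,j})^2\le k.\tag{7}$$
The last bound uses $(2\pi)^{-1}\int_{-\pi}^\pi|1-e^{ik\omega}|^2|1-e^{i\omega}|^{-2}d\omega=k$. Also $|\psi_{n,j}|\le\gamma_n$. For integer $n$, the matrix $\Psi_n=(\psi_{n,t-s})_{t,s\le n}$ is positive definite and $\|\Psi_n\|\le n$. In this section, $C$ is an absolute constant.

**Lemma 1.** *Let $h_1,\dots,h_n$ be random vectors with $E|h_t-h_s|^2\le v|t-s|$. There is a random variable $Q\ge0$ with $EQ^2\le vn(\gamma_n+C)$ such that, simultaneously for all vectors $\xi_1,\dots,\xi_n$,*
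$$\Big|\sum_{t=1}^n(h_t-h_1)'\xi_t\Big|\le Q\Big(\sum_{t,s=1}^n\psi_{n,t-s}\,\xi_t'\xi_s\Big)^{1/2}.$$

**Corollary 1.** *Let $h_t$ be scalars as in Lemma 1. Let $\xi_1,\dots,\xi_n$ be centred scalars whose covariance matrix has norm at most one. Under any dependence between the two sequences,*
$$E\Big|\sum_{t=1}^n(h_t-h_1)\xi_t\Big|\le\sqrt v\,n\Big(\frac{\log n}{\pi}+C\Big).$$
*If the $\xi_t$ are uncorrelated with unit variance, some such $(h_t)$ makes the left side at least $\sqrt v\,n(\pi^{-1}\log n-C)$.*

Take $v=L^2/T$, $n=N$ and $h_1=O_P(1)$. Then
$$N^{-1/2}\sum_{t\le N}h_t\xi_t=O_P\big(1+\sqrt{N/T}\log N\big).$$
For flat weights, this improves the bound $O_P(1+N/\sqrt T)$ in Corollary 8(a) of DGK under their condition (55). Their mixing and tail conditions imply that the covariance matrix of $(\xi_t)$ has bounded norm.

## 4 Conclusion

Leaving the dependence between scaling and shocks unrestricted has a cost, even when the covariance matrix never changes. For Gaussian shocks we have determined this cost for a single standard deviation, including its constant. It grows with the number of shocks that can be rotated into a series, and sparsity of the covariance matrix does not reduce it.

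The lower bounds apply to any larger class of models, including those with mixing or heavy-tailed shocks. The upper bounds use Assumption G and the spectral norm condition (2), which is stronger than an entrywise second moment condition when the dimension grows. We have not determined the sharp constants beyond this setting.

# Supplement

Section A proves the inequalities, and Section B proves Theorems 1–3. Section C lists the standard Gaussian facts (G1)–(G5) that we use.

Constants $C,c>0$ depend at most on $L$ and $\varepsilon$, and $C_b$ may also depend on an integer $b\ge2$. The symbol $\epsilon_b$ denotes quantities that depend only on $b$ and tend to zero as $b\to\infty$.

## A. Inequalities. Proofs

**Proof of Lemma 1.** Set $g_t=h_t-h_1$ for $1\le t\le n$, $g_t=(2-t/n)g_n$ for $n\le t\le2n$, and $g_t=0$ otherwise. Define
$$Q^2=\frac1{2\pi}\int_{-\pi}^\pi\lambda_n(\omega)\Big|\sum_tg_te^{it\omega}\Big|^2d\omega.$$
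The stated inequality follows from Parseval's identity and the Cauchy–Schwarz inequality. The Fourier series
$$|1-e^{i\omega}|=\frac4\pi\sum_{k\ge1}\frac{|1-e^{ik\omega}|^2}{4k^2-1}$$
gives
$$EQ^2=\frac4\pi\sum_{k\ge1}\frac{S_k}{4k^2-1}+\frac1n\sum_tE|g_t|^2,\qquad S_k=\sum_tE|g_{t+k}-g_t|^2.$$
Since $\sum_tE|g_t|^2\le2vn^2$, we have $S_k\le8vn^2$ for every $k$.

Let $k\le n$. Terms with $t+k\le n$ contribute at most $vnk$ to $S_k$. There are fewer than $k$ terms with $t<n<t+k$, each at most $4vk$. Terms with $t\ge n$ contribute at most $vk^2$. Thus $S_k\le v(nk+5k^2)$. Summing over $k$ gives $EQ^2\le vn(\pi^{-1}\log n+C)$. □

**Proof of Corollary 1.** With $\xi=(\xi_1,\dots,\xi_n)'$, we have $E\xi'\Psi_n\xi\le\operatorname{tr}\Psi_n=n\gamma_n$. Lemma 1 and the Cauchy–Schwarz inequality give the upper bound.

For the lower bound, take $h_t=\sqrt v\sum_{s=1}^n\psi_{n,t-s}\xi_s$. By (7), $E(h_t-h_s)^2\le v|t-s|$. Moreover, $E\sum_th_t\xi_t=\sqrt v\,n\gamma_n$ and $|Eh_1\sum_t\xi_t|\le C\sqrt v\,n$. □

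The upper bounds in Section 2 use a chaining argument, for which we now fix notation. Let $p\le N\le T$. Let $G_1,\dots,G_N$ be random matrices with $p$ columns that satisfy (2) and $\|G_t\|\le2$.

Divide $\{1,\dots,N\}$ into consecutive *level $j$ blocks* of length $b^j$, the last of which may be shorter. Let $G_t^{(j)}$ be the value of $G$ at the first date of the level $j$ block containing $t$. Define
$$Y_j=N^{-1/2}\big[G_1^{(j)}x_1,\dots,G_N^{(j)}x_N\big],\qquad D_j=\frac1N\sum_{t=1}^NG_t^{(j)}(x_tx_t'-I)G_t^{(j)\prime}.$$
For a block $B$, let $X_B$ have rows $x_t'$, $t\in B$, and put $\Xi_B=\sum_{t\in B}(x_tx_t'-I)$.

Let $J$ be the least integer with $b^J\ge N$. Let $j_0$ be the least $j\ge0$ with $b^{j+2}>p$, so that $j_0<J$. If $j_0\ge1$, then $b^{j_0}\le p/b$. In that case, by (G1) and (G2), the maximum $\chi$ of $\|X_B\|$ over level $j_0$ blocks satisfies
$$\|\chi\|_2\le(1+b^{-1/2})\sqrt p+C\sqrt{\log T}.\tag{A.1}$$

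**Lemma A1.** *Under Assumption G,*
$$\|D_j-D_{j+1}\|_{4/3}\le C_b\sqrt{p/T}\quad(j_0\le j<J),\qquad \|D_J\|_{4/3}\le C\sqrt{p/N},\tag{A.2}$$
$$E\|Y_0-Y_{j_0}\|\le C_b\sqrt{p/T}\,\log T.\tag{A.3}$$

**Proof.** Let $j<J$ and $\ell=b^j$. There are at most $2N/\ell$ level $j$ blocks. On each such block $B$, the difference $G_t^{(j)}-G_t^{(j+1)}$ is a matrix $\Delta_B$ that does not depend on $t$, and $\|\Delta_B\|_2\le L\sqrt{b\ell/T}$.

Pathwise, $\|D_j-D_{j+1}\|\le4N^{-1}\sum_B\|\Delta_B\|\,\|\Xi_B\|$. If $j\ge j_0$, then $p<b^2\ell$, and (G2) gives $\|\Xi_B\|_4\le C_b\sqrt{p\ell}$. Hölder's inequality proves the first bound in (A.2). The second follows from $\|D_J\|\le4N^{-1}\|\Xi_{\{1,\dots,N\}}\|$ and (G2).

For $j<j_0$, we have $\|Y_j-Y_{j+1}\|^2\le N^{-1}\chi^2\sum_B\|\Delta_B\|^2$. Hence $E\|Y_j-Y_{j+1}\|\le C_b\|\chi\|_2/\sqrt T$. Now sum over the $j_0\le C\log p$ levels, and use (A.1) together with $\log p\le C\min(\sqrt p,\log T)$. □

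The next lemma supplies the factor $\sqrt{p-1}$. For a unit vector $u$, write $\Pi_u=I-uu'$.

**Lemma A2.** *Let $\ell\ge\max(p,b)$. Let $X_1,\dots,X_b$ be independent standard Gaussian matrices of sizes $\ell_i\times p$, where $0\le\ell_i\le\ell$. Set $\Xi_i=X_i'X_i-\ell_iI$ and*
$$W(u)=\Big(\sum_{i,k=1}^b\psi_{b,i-k}\,u'\Xi_i\Pi_u\Xi_ku\Big)^{1/2}.$$
*Then $\big\|\sup_{|u|=1}W(u)\big\|_2\le(1+\epsilon_b)\sqrt{b\ell(p-1)\gamma_b}$.*

**Proof.** Let $A=(\Psi_b^{1/2}\otimes I_p)[\Xi_1,\dots,\Xi_b]'$, so that $W(u)=|(I_b\otimes\Pi_u)Au|$. The $\Xi_i$ are independent and centred, so for fixed $u$,
$$EW(u)^2\le b\ell(p-1)\gamma_b,\qquad E|Au|^2\le b\ell(p+1)\gamma_b.$$

Define $\tilde A$ and $\tilde W$ by replacing each $X_i$ with its Frobenius projection on the convex set $\{X:\|X\|\le3\sqrt\ell\}$. This projection is a contraction and $\|\Psi_b\|\le b$. Hence $|\tilde Au|$ and $\tilde W(u)$ are $6\sqrt{b\ell}$-Lipschitz functions of the Gaussian entries.

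By (G2), the projection changes $X_i$ with probability at most $e^{-\ell/2}$. It therefore changes $\Xi_i$ by at most $C\ell e^{-\ell/8}\le C$ in $\|\cdot\|_2$. Thus $\|A-\tilde A\|_2\le Cb\le C\sqrt{b\ell}$.

Let $\mathcal N_\eta$ be an $\eta$-net of the sphere as in (G3). By (G1),
$$\Big\|\max_{u\in\mathcal N_\eta}W(u)\Big\|_2\le\sqrt{b\ell}\,\Big\{\sqrt{(p-1)\gamma_b}+C\sqrt{p\log(3/\eta)}\Big\}.$$
The same argument for $|Au|$, with $\eta=1/2$, gives $\|A\|_2\le C\sqrt{b\ell p\gamma_b}$.

Since $\|\Pi_u-\Pi_{u^*}\|\le|u-u^*|$ for unit vectors, we have $|W(u)-W(u^*)|\le2\|A\|\,|u-u^*|$. Take $\eta=\min(1/2,1/\gamma_b)$ and use $p\le2(p-1)$. □

## B. Proofs of Theorems 1–3

**Proof of Theorem 1.** Set
$$\delta=\frac{p}{p-1}(\vartheta-1),\qquad\theta=1+\delta,\qquad\kappa=1-\theta^{-2},\qquad\mu=\frac{|\delta|}{\sqrt p}.$$
By assumption, $\mu\le CT^{-1/2}\log T$. Since $\theta-\vartheta=\delta/p\to0$, the number $\theta$ stays in a compact subset of $(0,\infty)$. Hence $\kappa$ stays in a compact subset of $(-\infty,1)$, and $|\kappa|\le C|\delta|$. Also $\beta\to1$.

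Write $x=x_1e_1+z$ with $z\perp e_1$, and put $q=|x|^2/p$. In Steps 1 and 2, $x_1$ denotes a coordinate. Define
$$\mathcal S=\big\{x:\ x_1^2\le\log^2T,\ \ |q-1|\le p^{-1/2}\log^2T\big\}.$$
By (G4), the complement of $\mathcal S$ has probability at most $Ce^{-c\log^2T}$ under both $N(0,I)$ and $N(0,\Gamma_\vartheta)$.

*Step 1: changing the law of one vector.* Let $\tau(x)=(1-\kappa q)^{-1/2}$ if $|q-1|\le p^{-1/2}\log^2T$, and $\tau(x)=1$ otherwise. In the first case $|\kappa(q-1)|\le C\mu\log^2T\to0$. So $\tau$ is well defined, and is bounded away from zero and infinity. Define the norm-preserving map
$$\Phi(x)=|x|\,\frac{\tau x_1e_1+z}{|\tau x_1e_1+z|}.$$

Let $w\sim N(0,I)$. Given $|w|$, the direction of $\Phi(w)$ is angular central Gaussian. Its density with respect to the uniform law is $\tau^{-1}\{1-(1-\tau^{-2})u_1^2\}^{-p/2}$, see Tyler (1987). Hence, on $\mathcal S$, the density of $\Phi(w)$ with respect to $N(0,I)$ is
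$$f(x)=(1-\kappa q)^{1/2}(1-\kappa x_1^2/p)^{-p/2}.$$
Since $\kappa/(1-\kappa)=\theta^2-1$, Taylor expansion gives, on $\mathcal S$,
$$\log f(x)=\text{const}+\tfrac12\kappa x_1^2-\tfrac12(\theta^2-1)q+O(\mu^2\log^4T).\tag{B.1}$$

From $\vartheta=\theta-\delta/p$ and the definition of $\beta$,
$$\vartheta^{-2}=1-\kappa+\frac{\theta^2-1}{p}+O(\mu^2),\qquad\beta^{-2}=1+\frac{\theta^2-1}{p}+O(\mu^2/p).$$
So the log density of $N(0,\Gamma_\vartheta)$ with respect to $N(0,I)$ also has the form (B.1) on $\mathcal S$.

The first coordinate of $\Phi(w)$ is at most $C|w_1|$ in absolute value. Thus both laws give $\mathcal S$ probability $1-O(T^{-2})$. Integrating over $\mathcal S$ shows that the two constants in (B.1) differ by $O(T^{-1}\log^6T)$.

The Hellinger distance between the law of $\Phi(w)$ and $N(0,\Gamma_\vartheta)$ is therefore $O(T^{-1}\log^6T)$. Squared Hellinger distance is subadditive over products, and so
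$$d_{TV}\big(\operatorname{law}(\Phi(w))^{\otimes T},\,N(0,\Gamma_\vartheta)^{\otimes T}\big)\le CT^{-1/2}\log^6T.\tag{B.2}$$

*Step 2: writing $\Phi$ as a rotation.* For $a\perp e_1$, set
$$\Omega(a)=e_1a'-ae_1',\qquad U(a)=\exp\Omega(a).$$
Then $\|\Omega(a)\|=|a|$, the matrix $U(a)$ is orthogonal, and $\|U(a)-U(a^*)\|\le|a-a^*|$. By the subtraction formula for the tangent,
$$\Phi(x)=U(a(x))x,\qquad a(x)=\frac z{|z|}\arctan\frac{(\tau-1)x_1|z|}{|z|^2+\tau x_1^2}.$$

We compare $a$ with the polynomial $a^0(x)=\delta x_1z/p$. By direct calculation and (G5),
$$\|a^0(w)\|_2=\frac{|\vartheta-1|}{\sqrt{p-1}}\le(1-\varepsilon)\frac{L\log T}{\pi\sqrt T},\qquad\|a^0(w)\|_r\le r\mu.\tag{B.3}$$

Everywhere $|\tau-1|\le C|\delta|q$, and hence $|a|\le C|a^0|$. The function $\{(1-u)^{-1/2}-1\}/u$ is smooth and positive on $(-\infty,1)$. Therefore, on $\mathcal S$,
$$\tau-1=\delta q\{1+O(\mu\log^2T)\},\qquad |z|^2+\tau x_1^2=|x|^2\{1+O(\mu\log^2T)\}.$$
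Also $|a^0|\le C\mu\log^2T$ on $\mathcal S$. It follows that $|a-a^0|\le C\mu\log^2T\,|a^0|$ there. Applying the Cauchy–Schwarz inequality off $\mathcal S$, and then $e^{-u}\le1/u$, we obtain for $r\ge2$
$$\|a(w)-a^0(w)\|_r\le Cr\mu\big(\mu\log^2T+e^{-c\log^2T/(2r)}\big)\le\frac{Cr^2\mu}{\log^2T}.\tag{B.4}$$

*Step 3: the construction.* Let $w_t$, $t\in\mathbb Z$, be i.i.d. $N(0,I_p)$. Put $M=T/\log^4T$ and $K_j=\psi_{M,j}/\gamma_M$, so that $K_0=1$ and $|K_j|\le1$. Define
$$m_t^0=a^0(w_t),\qquad m_t^\pm=\sum_{j\ge1}K_j\,a^0(w_{t\pm j}),\qquad m_t=m_t^-+m_t^0+m_t^+.$$
The series have independent centred terms and converge by (7). Set
$$x_t=U(m_t^-)'w_t,\qquad\tilde w_t=U(m_t^+)w_t,\qquad R_t=U(a(\tilde w_t))\,U(m_t^+)\,U(m_t^-).$$

Given $(w_s)_{s<t}$, the vector $x_t$ is a fixed rotation of $w_t$, and so is $N(0,I)$. The earlier $x_s$ are functions of the conditioning variables. Thus $(x_t)$ satisfies Assumption G.

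The same argument in reverse time shows that the $\tilde w_t$ are i.i.d. $N(0,I)$. Since $R_tx_t=\Phi(\tilde w_t)$, part (ii) follows from (B.2).

*Step 4: persistence.* Let $k=|t-s|\ge1$ and $r\ge2$. By (7), (B.3) and $\gamma_M\sim\pi^{-1}\log T$,
$$\|m_t-m_s\|_2\le\frac{\sqrt k}{\gamma_M}\|a^0(w)\|_2\le(1-\varepsilon+o(1))L\sqrt{k/T}.\tag{B.5}$$
For the one-sided sums, the squared differences of the weights add up to at most $k/\gamma_M^2+\sum_{j=1}^kK_j^2\le2k$. Moreover, $\sum_jK_j^2\le CM/\log^2T$. Hence, by (G5), for $\bullet\in\{-,0,+\}$,
$$\|m_t^\bullet\|_r\le\frac{Cr}{\log^2T},\qquad\|m_t^\bullet-m_s^\bullet\|_r\le Cr\mu\sqrt k.\tag{B.6}$$

Let $\tilde R_t=U(m_t^0)U(m_t^+)U(m_t^-)$. Then $\|R_t-\tilde R_t\|\le|a(\tilde w_t)-a^0(w_t)|$. Because $|\tilde w_t|=|w_t|$,
$$|a^0(\tilde w_t)-a^0(w_t)|\le\frac{2|\delta|}p\,|w_t|\,|\tilde w_t-w_t|.$$
The matrix $U(m_t^+)-I$ is independent of $w_t$, has rank at most two, and has norm at most $|m_t^+|$. Conditionally on $m_t^+$, the right side therefore has $L^r$ norm at most $Cr\mu|m_t^+|$. Together with (B.4) and (B.6), this gives
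$$\|R_t-\tilde R_t\|_r\le\frac{Cr^2\mu}{\log^2T}\le\frac{Cr^2}{\sqrt T\log T}.\tag{B.7}$$

It remains to linearise $\tilde R_t$. Consider
$$F(a_1,a_2,a_3)=U(a_1)U(a_2)U(a_3)-\Omega(a_1+a_2+a_3).$$
The derivative of $U$ at $a$ in direction $\dot a$ is $\int_0^1U(ua)\Omega(\dot a)U((1-u)a)\,du$. All the factors $U(\cdot)$ are orthogonal, and $\|U(a)-I\|\le|a|$. So the derivative of $F$ in direction $(\dot a_1,\dot a_2,\dot a_3)$ has norm at most $(\sum_i|a_i|)(\sum_i|\dot a_i|)$. Integrating along a segment,
$$\|\tilde R_t-\tilde R_s-\Omega(m_t-m_s)\|\le\sum_\bullet\big(|m_t^\bullet|+|m_s^\bullet|\big)\cdot\sum_\bullet|m_t^\bullet-m_s^\bullet|.$$
By (B.6), the right side has $L^r$ norm at most $Cr^2\sqrt{k/T}/\log T$.

Combining this with (B.5), (B.7) and (G5), we obtain
$$\|R_t-R_s\|_r\le\Big\{(r-1)(1-\varepsilon+o(1))L+\frac{Cr^2}{\log T}\Big\}\sqrt{k/T}.$$
For $r=2$ and large $T$, this gives (2). For general $r$, it gives the remaining claim in (i). □

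**Proof of Theorem 2.** (a) The unit vectors $h_t=R_t'\Sigma^{1/2}e_1/\sigma$ satisfy (2), and $y_{1t}/\sigma=h_t'x_t$. Use the notation of Section A with $G_t=h_t'$, $N=T$ and a fixed $b$. Then
$$\hat\sigma/\sigma=\|Y_0\|,\qquad\|Y_{j_0}\|^2=1+D_{j_0}.$$
Put
$$\rho_b=\frac L\pi\sqrt{\frac{p-1}T}\,\log b.$$
We show that, to first order, each level contributes at most $(1+\epsilon_b)\rho_b$. All bounds are uniform over $\mathcal C$. To apply Lemma 1 to an incomplete final block, we repeat the last value of $h$ and set the missing $\xi$'s to zero.

*Step 1: levels below $j_0$.* Suppose that $j_0\ge1$, since otherwise $Y_0=Y_{j_0}$. Set $n=b^{j_0}$, so that $b\le n\le p/b$.

On a level $j_0$ block $B$, let $g_t=h_t-h_{\min B}$. Apply Lemma 1 with $v=L^2/T$ and $\xi_t=\zeta_tx_t$, for arbitrary real $\zeta_t$. This gives
$$\sum_{t\in B}(g_t'x_t)^2=\sup_{|\zeta|=1}\Big(\sum_{t\in B}\zeta_tg_t'x_t\Big)^2\le Q_B^2\sup_{|\zeta|=1}\sum_{t,s\in B}\psi_{n,t-s}\zeta_t\zeta_s\,x_t'x_s\le Q_B^2\gamma_n\|X_B\|^2.$$
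The last step holds because $(\psi_{n,t-s}\zeta_t\zeta_s)$ is positive semidefinite with trace $\gamma_n$.

There are at most $T/n+1$ blocks, so $\sum_BEQ_B^2\le L^2(1+1/b)(\gamma_n+C)$. By the Cauchy–Schwarz inequality and (A.1),
$$E\|Y_0-Y_{j_0}\|\le\frac{L\sqrt{1+1/b}}{\sqrt T}\,(\gamma_n+C)\,\|\chi\|_2\le(1+\epsilon_b)j_0\rho_b+o(\rho).\tag{B.8}$$
Here we used $n\ge b$ and $p\ge b^2$. The term $\sqrt{\log T}$ in (A.1) contributes at most $C\log p\sqrt{\log T/T}=o(\rho)$.

*Step 2: levels from $j_0$ upwards.* Let $j_0+2\le j<J$ and $\ell=b^j$, so that $\ell\ge\max(p,b)$. Consider a level $j+1$ block. Let $u$ be the value of $h$ at its first date. Let $u+g_i$ be the value of $h$ at the first date of its $i$-th level $j$ sub-block, and let $\Xi_i$ be the matrix $\Xi$ of that sub-block.

Both $u$ and $u+g_i$ are unit vectors, so $2g_i'u=-|g_i|^2$. Consequently,
$$(u+g_i)'\Xi_i(u+g_i)-u'\Xi_iu=2g_i'\Pi_u\Xi_iu+\big\{g_i'\Xi_ig_i-|g_i|^2u'\Xi_iu\big\}.\tag{B.9}$$

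For the first term, apply Lemma 1 with $n=b$, $v=L^2\ell/T$ and $\xi_i=\Pi_u\Xi_iu$. Then use Lemma A2, which is uniform in $u$ and so allows $u$ to depend on the shocks. We get
$$E\Big|\sum_{i\le b}2g_i'\Pi_u\Xi_iu\Big|\le2\|Q\|_2\Big\|\sup_{|u|=1}W(u)\Big\|_2\le2(1+\epsilon_b)\,b\ell\,\rho_b.$$

The term in braces in (B.9) is at most $2|g_i|^2\|\Xi_i\|$ in absolute value. Since $|g_i|\le2$, Hölder's inequality and (G2) bound its expectation by
$$C(E|g_i|^2)^{3/4}\|\Xi_i\|_4\le C_b(\ell/T)^{3/4}\sqrt{p\ell}.$$

There are at most $T/(b\ell)+1$ blocks of level $j+1$, and at most $2T/\ell$ of level $j$. Hence
$$E|D_j-D_{j+1}|\le2(1+\epsilon_b)\rho_b+C_b\sqrt{p/T}\,(\ell/T)^{1/4}.$$
The last term sums over $j$ to at most $C_b\sqrt{p/T}$. Using (A.2) for the levels $j_0$ and $j_0+1$ and for $D_J$, we conclude that
$$E|D_{j_0}|\le2(1+\epsilon_b)(J-j_0)\rho_b+C_b\sqrt{p/T}.\tag{B.10}$$

*Step 3: taking the square root.* Since $b^{J-j_0}\le b^3T/p$, (A.2) also gives
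$$\|D_{j_0}\|_{4/3}\le C_b\sqrt{p/T}\log(eT/p).$$
The right side is at most $C_b\rho$, and tends to zero because $p=o(T)$. Thus $E|D_{j_0}|^{4/3}=o(\rho)$.

For $D\ge-1$, we have $|\sqrt{1+D}-1|\le(|D|+|D|^{4/3})/2$. Together with (B.8) and (B.10), this yields
$$E|\hat\sigma/\sigma-1|\le(1+\epsilon_b)J\rho_b+o(\rho)=(1+\epsilon_b+o(1))\rho,$$
because $J\log b\le\log T+\log b$. Let $T\to\infty$ and then $b\to\infty$.

(b) For the upper bound, use $\hat\sigma$ when $\rho\le1$, which forces $p=o(T)$. Use the estimator $0$ when $\rho>1$.

For the lower bound, fix $\varepsilon\in(0,1/2)$, and put $d=(1-\varepsilon)\min(1,\rho)$ and $\vartheta_\pm=1\pm d$. Take the rotations $R_t^\pm$ of Theorem 1, and set $H_t=\Gamma_{\vartheta_\pm}^{-1/2}R_t^\pm$. These two models belong to $\mathcal C$, have diagonal $\Sigma$, and have $\sigma=1/\vartheta_\pm$. Their data laws $P_\pm$ are both within $o(1)$ of $N(0,I)^{\otimes T}$ in total variation.

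For every real $s$, the triangle inequality gives
$$\tfrac12\vartheta_-|s\vartheta_+-1|+\tfrac12\vartheta_+|s\vartheta_--1|\ge\tfrac12(\vartheta_+-\vartheta_-)=d.$$
The weights $\vartheta_\mp/2$ sum to one. So the larger of the two risks of any estimator is at least
$$d\int\min(dP_+,dP_-)=d(1-o(1)).$$
Let $\varepsilon\to0$. □

**Proof of Theorem 3.** (a) Relabel the window as $\{1,\dots,N\}$, and apply Lemma A1 with $G_s=H_s$ and $b=2$. Then $\hat\Sigma_t=Y_0Y_0'$, and
$$Y_{j_0}Y_{j_0}'=D_{j_0}+\frac1N\sum_sG_s^{(j_0)}G_s^{(j_0)\prime}.$$
By (A.2), $E\|D_{j_0}\|\le C(\sqrt{p/N}+\rho)$.

The second term is an average of matrices $\Sigma_s$ with $s$ in the window. Its expected distance from $\Sigma_t$ is at most $4L\sqrt{N/T}$, and is zero if $\Sigma_s$ is constant. In particular, $\|Y_{j_0}\|=O_P(1)$.

Finally, by (A.3) and $\rho\le1$,
$$\|Y_0Y_0'-Y_{j_0}Y_{j_0}'\|\le\big(2\|Y_{j_0}\|+\|Y_0-Y_{j_0}\|\big)\|Y_0-Y_{j_0}\|=O_P(\rho).$$
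This proves (5).

(b) Suppose that two models have data laws within total variation $1/2$, and non-random targets at distance $\Delta$. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/4$. It suffices to give two such pairs.

For the first pair, take $\vartheta=1+\min(1,\rho)/2$ and $\varepsilon=1/2$ in Theorem 1. Compare $H_s=R_s$ with $H_s=\Gamma_\vartheta^{1/2}$. The targets differ by $\vartheta^2-1\ge\min(1,\rho)$, and the total variation distance tends to zero.

The second pair uses the known difficulty of detecting a weak spike in a random direction, see Onatski, Moreira and Hallin (2013). For a small $c_0\le1/2$, put
$$\eta=c_0\min\{1,(p/T)^{1/4}\},\qquad\eta_s=\big(\eta-L\sqrt{|s-t|/T}\big)_+.$$
The first model has $H_s=\operatorname{diag}(\sqrt{1+\eta_s},1,\dots,1)$. It belongs to $\mathcal V$ and has $\sigma_{11,t}=1+\eta$. If $c_0=c_0(L)$ is small enough, then
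$$\sum_s\eta_s^2\le\eta^2(1+2T\eta^2/L^2)\le p/10.$$

Let $(y_s)$ be data from this model. Let $V$ be an independent Haar orthogonal matrix, and set $\tilde x_s=Vy_s$. Given $u=Ve_1$, the $\tilde x_s$ are independent $N(0,I+\eta_suu')$. Let $u^*$ be an independent copy of $u$. Gaussian integration shows that the chi-square divergence of $(\tilde x_s)$ from $N(0,I)^{\otimes T}$ is
$$E\prod_s\big\{1-\eta_s^2(u'u^*)^2\big\}^{-1/2}-1\le E\exp\{p(u'u^*)^2/10\}-1\le(4/5)^{-1/2}-1.$$
The last step uses that the even moments of $\sqrt p\,u'u^*$ are at most those of $N(0,1)$. The total variation distance is therefore below $1/2$.

By maximal coupling, an enlarged probability space carries shocks $(x_s)$ that satisfy Assumption G and equal $(\tilde x_s)$ with probability at least $1/2$. The second model consists of these shocks and $H_s=V'$ for all $s$. It has $\Sigma_s=I$, and its data equal $(y_s)$ with probability at least $1/2$. The targets differ by $\eta$.

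All four models satisfy the additional restrictions in (b). Choosing the pair with the larger separation proves (6). □

## C. Auxiliary results

Facts (G1)–(G4) are standard consequences of Gaussian concentration, covering bounds and Bernstein's inequality, see Vershynin (2018, Chapters 2–5 and 7).

**(G1)** If $F_1,\dots,F_m\ge0$ are $\kappa$-Lipschitz functions of a standard Gaussian vector, then $\|\max_iF_i\|_2\le\max_iEF_i+C\kappa\sqrt{\log2m}$.

**(G2)** A standard Gaussian $\ell\times p$ matrix $X$ satisfies
$$E\|X\|\le\sqrt\ell+\sqrt p,\qquad P(\|X\|>\sqrt\ell+\sqrt p+u)\le e^{-u^2/2},\qquad\|X'X-\ell I\|_4\le C(\sqrt{p\ell}+p).$$

**(G3)** For $0<\eta\le1$, the unit sphere of $\mathbb R^p$ has an $\eta$-net with at most $(3/\eta)^p$ points. For any matrix $A$ with $p$ columns, $\|A\|$ is at most twice the maximum of $|Au|$ over a $1/2$-net.

**(G4)** If $y\sim N(0,\Gamma)$ with $\operatorname{tr}\Gamma=p$ and $\|\Gamma\|\le K$, then $P\big(\big||y|^2-p\big|>u\sqrt p\big)\le2e^{-c_Ku}$ for $u\ge1$.

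**(G5)** If the coordinates of a random vector $Z$ lie in the second Wiener chaos, then $\|Z\|_r\le(r-1)\|Z\|_2$ for $r\ge2$.

Fact (G5) is Nelson's hypercontractive inequality, see Janson (1997, Chapter 5). The vector form follows from the scalar one because the Ornstein–Uhlenbeck semigroup satisfies $|P_tZ|\le P_t|Z|$.
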